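\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\def\var{\operatorname{Var}}
\def\bbe{\mathbb E}
\def\bbp{\mathbb P}
\def\bbr{\mathbb R}
\def\cP{\mathcal P}
\def\cJ{\mathcal J}
\def\Id{\mathrm{Id}}

\theoremstyle{plain}
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}[lem]{Corollary}
\newtheorem{thm}[lem]{Theorem}
\theoremstyle{definition}
\newtheorem{rmk}[lem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title{Iterated Jackknives And Variance Inequalities Without Independence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bousquet and Houdr\'e enclosed the variance of a function of independent random
variables between alternating sums of iterated jackknives. We prove these
inequalities for dependent variables, with unchanged coefficients, by replacing
single coordinates with random blocks which are explicit for every Gibbs measure.
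Both estimates of the remainder are also sharpened, already in the independent
case. For random sets of fixed size, we then characterize the laws for which the
inequalities hold, under every conditioning, with a $k$-th jackknife that moves at
most $k$ points and vanishes on statistics of lower degree. These include
determinantal laws and independent variables conditioned to be distinct.
\end{abstract}

\section{Introduction}

The variance of a statistic is often best approached through the changes that the
statistic undergoes when part of the sample is redrawn. For independent
observations, such increments, taken at higher and higher orders, give upper and
lower bounds in turn. This note asks what remains of that picture when the
observations are dependent.

We begin with what is known. Let $X=(X_1,\dots,X_n)$ have independent coordinates,
let $\tilde X$ be an independent copy of $X$, and let $S=S(X)$ be square
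integrable. For a function $F$ of $(X,\tilde X)$, let $\Delta_iF$ be $F$ minus its
value after $X_i$ and $\tilde X_i$ have been exchanged, and set
\begin{equation}\label{Jind}
J_k=\frac1{2^k}\sum_{i_1,\dots,i_k\ \mathrm{distinct}}
(\Delta_{i_1}\cdots\Delta_{i_k}S)^2 .
\end{equation}
The inequality of Efron and Stein \cite{ES}, in the form due to Steele \cite{St},
reads $\var S\le\bbe J_1$. Its higher order versions concern the remainders
\begin{equation}\label{R}
R_k=(-1)^{k+1}\Big(\var S-\sum_{j=1}^{k-1}\frac{(-1)^{j+1}}{j!}\,\bbe J_j\Big),
\qquad k=1,\dots,n+1,
\end{equation}
which satisfy $R_1=\var S$ and $R_k+R_{k+1}=\bbe J_k/k!$. Extending the symmetric
iid case treated in \cite{H}, Bousquet and Houdr\'e \cite[Theorem 2.1]{BH} proved
that every $R_k$ is non-negative and that $R_{n+1}=0$. Thus, for $2p\le n$,
\begin{equation}\label{alt}
\sum_{k=1}^{2p}\frac{(-1)^{k+1}}{k!}\,\bbe J_k\le\var S\le
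\sum_{k=1}^{2p-1}\frac{(-1)^{k+1}}{k!}\,\bbe J_k .
\end{equation}
(Their jackknives are defined through conditional variances, and have the same
expectations as \eqref{Jind}.) They also introduced statistics $K_k$ with
$\bbe K_k=k!\var f_k$, where $f_k$ is the Hoeffding term of degree $k$ of $S$.
Their Theorem 2.3 refines \eqref{alt} to
\begin{equation}\label{old}
\bbe K_k\le k!\,R_k\le\bbe J_k-\frac{\bbe K_{k+1}}{k+1}.
\end{equation}
Deslandes and Houdr\'e \cite{DH} later derived these bounds, together with exact
formulas for $R_k$, from the complete monotonicity of a single sequence, still
under independence. Alternating expansions of the same kind hold for Gaussian
\cite{HK} and Poisson \cite{LP} functionals.

Under dependence, the first upper bound has many analogues. They cover, for
instance, sampling without replacement \cite{BG}, Markov random fields at high
temperature \cite{CRV}, and random sets with a strongly log-concave generating
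polynomial \cite{ALOV}. We know of no counterpart of the whole hierarchy
\eqref{alt} for Gibbs or for determinantal measures. The obstacle is that the
conditional expectations used in \cite{BH} no longer commute.

We give two such counterparts. Theorem~\ref{main} proves \eqref{alt} without
independence and improves both sides of \eqref{old}, the coordinates being now
exchanged by random blocks. Theorem~\ref{local} determines when blocks can be
avoided, so that each order of the jackknife moves only one more point. The blocks
we use for Gibbs measures are not new: they come from the cluster swapping of van
den Berg \cite{vdB} and Sheffield \cite{Sh}, with bonds drawn as in \cite{EdS}.
Given the blocks, our first upper bound amounts to Enflo's inequality between the
diagonals and the edges of a cube \cite{En}.

\section{Block Jackknife Bounds}

In this section $X=(X_1,\dots,X_n)$ has an arbitrary law on a product of
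measurable spaces, $\tilde X$ is an independent copy of $X$, and $Z=(X,\tilde X)$.
The statistic $S$ satisfies $\bbe S(X)^2<+\infty$, and is viewed as a function of
$z=(x,\tilde x)$ depending only on $x$. For $C\subset[n]:=\{1,\dots,n\}$, the map
$\tau_C$ exchanges $x_i$ and $\tilde x_i$ for all $i\in C$. It acts on functions by
$\tau_CF=F\circ\tau_C$.

Call a random partition $\cP$ of $[n]$, defined on the same probability space as
$Z$, \emph{switchable} if, whenever $\bbp(\cP=P)>0$, the conditional law of $Z$
given $\cP=P$ is invariant under $\tau_C$ for every block $C\in P$. The partition
into singletons is switchable when the coordinates are independent, and the
partition with one block is always switchable. Between these extremes, any
factorization of the density provides a switchable partition.

\begin{lem}\label{gibbs}
Let $X$ have density $\prod_{e\in\mathcal E}g_e$ with respect to a product
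$\lambda$ of $\sigma$-finite measures, where $\mathcal E$ is a family of subsets of
$[n]$ and $g_e$, with values in $[0,+\infty)$, depends only on the coordinates in
$e$. Set
$$w_e(z)=g_e(x)g_e(\tilde x),\qquad m_e(z)=\min_{C\subset[n]}w_e(\tau_Cz).$$
Given $Z$, declare the sets $e\in\mathcal E$ open independently, with
probabilities $1-m_e(Z)/w_e(Z)$. Then the partition $\cP$ of $[n]$ into the
connected components of the hypergraph of open sets is switchable.
\end{lem}

\begin{proof}
Almost surely $w_e(Z)>0$ for all $e$, so the construction makes sense. On the event
that the family of open sets is $\mathcal O$, the density of $Z$ with respect to
$\lambda\otimes\lambda$ is
$$\prod_{e\in\mathcal O}(w_e-m_e)\prod_{e\notin\mathcal O}m_e .$$
This formula remains correct where some $w_e$ vanishes, because $m_e$ vanishes
there too. The measure $\lambda\otimes\lambda$ and the functions $m_e$ are invariant
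under every $\tau_C$. If $C$ is a component of $\mathcal O$, each
$e\in\mathcal O$ is contained in $C$ or disjoint from it, and in both cases
$\tau_Cw_e=w_e$. It remains to sum over the families $\mathcal O$ having given
components.
\end{proof}

Fix now a switchable partition $\cP$. For a set of blocks $Q\subset\cP$ and
$t\in[0,1]$, let
$$\Delta_Q=\prod_{C\in Q}(\Id-\tau_C),\qquad
N_{Q,t}=\prod_{C\in\cP\setminus Q}\big(t\,\Id+(1-t)\tau_C\big),$$
the partition being held fixed when these operators are applied. So $\Delta_Q$ is an
iterated difference, while $N_{Q,t}$ averages over exchanging each of the other
blocks with probability $1-t$. Define
\begin{equation}\label{Jt}
J_k(t)=\frac{k!}{2^k}\sum_{Q\subset\cP,\ |Q|=k}
(\Delta_QS)(Z)\,(N_{Q,t}\Delta_QS)(Z),
\end{equation}
and put $J_k=J_k(1)$ and $K_k=J_k(0)$. Then $J_k$ is exactly \eqref{Jind} with blocks
in place of indices. We keep the definition \eqref{R} of $R_k$.

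\begin{thm}\label{main}
For any law of $X$ and any switchable partition, $R_{n+1}=0$ and, for
$k=1,\dots,n$,
\begin{equation}\label{new}
0\le\bbe J_k\Big(\frac k{k+1}\Big)\le k!\,R_k\le
\frac{k\,\bbe J_k+\bbe K_k}{k+1}\le\bbe J_k .
\end{equation}
In particular, \eqref{alt} holds. The two bounds adjacent to $k!\,R_k$ are
equalities whenever $S$ is a sum of functions of at most $k+1$ coordinates each.
\end{thm}

\begin{proof}
Condition on $\cP=P$. The operators $\tau_C$, $C\in P$, are then commuting
self-adjoint involutions of the $L^2$ space of the conditional law of $Z$. In
particular, all the terms of \eqref{Jt} are integrable. For $T\subset P$, let
$$S_T=2^{-|P|}\prod_{C\in T}(\Id-\tau_C)\prod_{C\in P\setminus T}(\Id+\tau_C)\,S .$$
Then $S=\sum_TS_T$, and $\tau_CS_T$ equals $-S_T$ for $C\in T$ and $S_T$ for
$C\in P\setminus T$. The $S_T$ are therefore orthogonal, and for $|Q|=k$,
$$\Delta_QS=2^k\sum_{T\supset Q}S_T,\qquad
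N_{Q,t}\Delta_QS=2^k\sum_{T\supset Q}(2t-1)^{|T|-k}S_T .$$
Now average over $P$. Set $c_m=\bbe\sum_{T\subset\cP,\,|T|=m}S_T^2\ge0$ and
$$\varphi(t)=\bbe\big(S\,N_{\emptyset,t}S\big)=\sum_{m=0}^nc_m(2t-1)^m .$$
By orthogonality,
\begin{equation}\label{der}
\bbe J_k(t)=2^kk!\sum_{m=k}^n\binom mk c_m(2t-1)^{m-k}=\varphi^{(k)}(t).
\end{equation}
Clearly $\varphi(1)=\bbe S^2$. Whatever the partition, exchanging all of its blocks
turns $X$ into $\tilde X$, and so $\varphi(0)=\bbe S(X)S(\tilde X)=(\bbe S)^2$. Hence
$\var S=\varphi(1)-\varphi(0)$, and Taylor's formula at the point $1$ gives
\begin{equation}\label{taylor}
k!\,R_k=\int_0^1\varphi^{(k)}(t)\,kt^{k-1}dt,\qquad k=1,\dots,n+1.
\end{equation}
As $\deg\varphi\le n$, we get $R_{n+1}=0$.

Let $V$ have density $g(v)=k2^{-k}(1+v)^{k-1}$ on $[-1,1]$, which is the image of
$kt^{k-1}dt$ under $t\mapsto2t-1$. Its mean is $a=(k-1)/(k+1)\ge0$. We claim that
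for every integer $j\ge0$, with $0^0=1$,
\begin{equation}\label{mom}
0\le a^j\le\bbe V^j\le\frac{k+(-1)^j}{k+1}\le1 .
\end{equation}
For even $j$, this follows from Jensen's inequality and $|V|\le1$. To treat odd $j$,
note that $g(v)-g(-v)$ is non-negative on $[0,1]$, with integral at most one. Let $W$
have this density on $(0,1]$, the remaining mass being placed at $0$. Then
$\bbe V^j=\bbe W^j$ for all odd $j$, and in particular $\bbe W=a$. Since
$0\le W\le1$, we have $a^j\le\bbe W^j\le a$, which is \eqref{mom}.

Take $j=m-k$ in \eqref{mom}, multiply by $2^kk!\binom mkc_m$, and sum over $m\ge k$.
By \eqref{der} and \eqref{taylor}, the result is \eqref{new}.

Finally, a function of at most $k+1$ coordinates is fixed by $\tau_C$ for all but at
most $k+1$ blocks $C$. For a sum of such functions, $c_m=0$ when $m>k+1$. Only
$j=0$ and $j=1$ then occur, and for these values the three middle terms of
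\eqref{mom} coincide.
\end{proof}

\begin{rmk}
(i) For independent coordinates and the partition into singletons,
$\varphi(t)=(\bbe S)^2+\sum_jt^j\var f_j$ is the classical interpolation between
$S$ and an independent copy (see, e.g., \cite[Section 2.1]{DH}). By \eqref{der},
$\bbe J_k$ and $\bbe K_k$ are then those of \cite{BH}. The lower and upper bounds of
\eqref{new} improve on those of \eqref{old} by, respectively,
$$\sum_{j>k}\frac{j!}{(j-k)!}\Big(\frac k{k+1}\Big)^{j-k}\var f_j
\quad\text{and}\quad
\frac1{k+1}\sum_{j>k+1}\frac{j!}{(j-k)!}\var f_j .$$
Each gain is positive unless the corresponding inequality in \eqref{old} is already
an equality.

(ii) For $k<n$, the argument $k/(k+1)$ in the lower bound cannot be increased, and
neither can the share $1/(k+1)$ given to $\bbe K_k$ in the upper bound. Indeed, for a
product of $k+1$ independent symmetric signs, both bounds are attained and
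$\varphi^{(k)}(t)=(k+1)!\,t$ is strictly increasing.

(iii) For $k=1$, the theorem reads
$\bbe J_1(1/2)\le\var S\le(\bbe J_1+\bbe K_1)/2$. For functions of one Gaussian, gamma
or beta variable, upper bounds of this averaged form, with derivatives in place of
differences, are due to Afendras and Papadatos \cite{AP}; see also \cite{A}.

(iv) In Lemma~\ref{gibbs}, a pair $e=\{i,j\}$ is closed as soon as $X_i=\tilde X_i$.
For a Markov chain, each block with more than one element thus lies within a time
interval on which the two copies do not meet. The lemma allows hard constraints and
any temperature. Large blocks do make the bounds less informative, and with a single
block only the identity $\var S=\bbe J_1$ is left.
\end{rmk}

Under weak dependence the blocks are small, and the remainders are controlled by
ordinary differences, with constants free of $n$.

\begin{cor}\label{weak}
In the setting of Lemma~\ref{gibbs}, let $p_e$ be constants such that
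$1-m_e(Z)/w_e(Z)\le p_e$ almost surely, and assume that
$\alpha:=\max_i\sum_{e\ni i}(|e|-1)p_e<1$. Let
$b_{i_1,\dots,i_k}=\sup_z|\Delta_{i_1}\cdots\Delta_{i_k}S(z)|$. Then, for
$k=1,\dots,n$,
$$0\le R_k\le\frac1{2^kk!\,(1-\alpha)^k}
\sum_{i_1,\dots,i_k\ \mathrm{distinct}}b_{i_1,\dots,i_k}^2 .$$
\end{cor}

For example, one can take $p_{\{i,j\}}=1-e^{-4|\beta_{ij}|}$ for an Ising model with
couplings $\beta_{ij}$ of any sign and arbitrary external fields.

\begin{proof}
Write $\Id-\tau_C=\sum_{i\in C}\tau_{\{j\in C:\,j<i\}}\Delta_i$, and let $C(i)$ be the
block of $i$. The Cauchy--Schwarz inequality gives
$$2^kJ_k\le\sum_{i_1,\dots,i_k\ \mathrm{distinct}}b_{i_1,\dots,i_k}^2\,
|C(i_1)|\cdots|C(i_k)|\,\mathbf 1_{\{C(i_1),\dots,C(i_k)\ \mathrm{distinct}\}} .$$
A path of length $r\ge0$ from $j_0$ is a sequence $(e_1,j_1,\dots,e_r,j_r)$ in which
$j_{s-1}$ and $j_s$ are distinct elements of $e_s$. By choosing shortest paths, we
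see that the factor multiplying $b^2_{i_1,\dots,i_k}$ is at most the number of
$k$-tuples of paths from $i_1,\dots,i_k$ whose sets $e$ are all distinct and open.
Distinct sets are simultaneously open with probability at most the product of their
$p_e$. Summed over the paths of length $r$ from a given point, these products give at
most $\alpha^r$. The factor therefore has expectation at most $(1-\alpha)^{-k}$, and
Theorem~\ref{main} concludes.
\end{proof}

\section{Relationship With Harmonic Functions}

For laws with global constraints, such as random spanning trees, Lemma~\ref{gibbs} is
of little use. We now ask when \eqref{alt} can be obtained while moving only one
point per order, as in the independent case.

Let $\Omega$ be a finite set, and let $\xi$ be a random $n$-element subset of
$\Omega$, with law $\mu$. A vector $X$ with finitely many values fits this setting
through $\xi=\{(i,X_i):i\in[n]\}$. A statistic is now a real function $S$ on the
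family $\binom\Omega n$ of $n$-element subsets. It has \emph{degree less than $k$} if
it is a linear combination of the functions $B\mapsto\mathbf 1_{\{F\subset B\}}$,
$|F|<k$.

We say that $\mu$ \emph{has local jackknives} if there are quadratic forms
$$\cJ_k(S)=\sum_{B,B'}a_k(B,B')S(B)S(B'),\qquad k=1,\dots,n,$$
with real symmetric coefficients, such that:
\begin{itemize}
\item[(a)] $a_k(B,B')=0$ whenever $|B\setminus B'|>k$;
\item[(b)] $\cJ_k(S)=0$ whenever $S$ has degree less than $k$;
\item[(c)] for every $S$, the remainders \eqref{R} of $\var S(\xi)$, with $\cJ_j(S)$
in place of $\bbe J_j$, satisfy $R_1,\dots,R_n\ge0$ and $R_{n+1}=0$.
\end{itemize}
For independent variables, the forms $\bbe J_k$ have these three properties, (c) being
\cite[Theorem 2.1]{BH}. Together, (b) and (c) make the $k$-th bound exact for
$U$-statistics of order $k$. Independence also survives conditioning, and we
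ask the same here. By a \emph{conditioning} of $\mu$ we mean the law of
$\xi\setminus I$, as a subset of $F\setminus I$, given an event
$\{I\subset\xi\subset F\}$ of positive probability. This includes $\mu$ itself.

Let $D$ be a set with $2d$ elements. A function $h$ on $\binom Dd$ is
\emph{harmonic} if
$$\sum_{y\in D\setminus F}h(F\cup\{y\})=0\qquad
\text{for all }F\subset D\text{ with }|F|=d-1 .$$
Equivalently, the polynomial $\sum_Ah(A)\prod_{x\in A}z_x$ is unchanged when the same
constant is added to all its variables.

\begin{thm}\label{local}
Every conditioning of $\mu$ has local jackknives if and only if the following holds.
For all disjoint $I,D\subset\Omega$ with $|I|=n-d$ and $|D|=2d$, there are finitely
many real harmonic functions $h_s=h_s^{I,D}$ such that
\begin{equation}\label{H}
\mu(I\cup A)\,\mu\big(I\cup(D\setminus A)\big)=\sum_sh_s(A)^2
\qquad\text{for all }A\in\tbinom Dd .
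\end{equation}
In that case one can take $\cJ_k(S)=\varphi^{(k)}(1)$, where
\begin{equation}\label{phi}
\varphi(t)=\sum_{I,D,s}\ \sum_{A,A'}(t-1)^{|A\setminus A'|}\,t^{|A\cap A'|}\,
h_s(A)h_s(A')\,S(I\cup A)S(I\cup A').
\end{equation}
\end{thm}

The proof replaces the exchange of blocks by a rotation of the two copies into each
other. Rotations of this kind go back to Maurey and Pisier in the Gaussian case, and
were used on the discrete cube in \cite{BL}. Multiplying a statistic by an amplitude,
as in \eqref{phi}, is also the key to the Poincar\'e inequality for the Ginibre
ensemble in \cite{C}. We need the following standard fact about $SU(2)$-invariant
vectors.

Identify the functions on the subsets of $D$ with $(\bbr^2)^{\otimes D}$, where the
basis vectors $e_1$ and $e_0$ of each factor stand for presence and absence. Functions
on $\binom Dd$ are extended by zero. Let $U_\theta$ be the tensor power of the rotation
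$$e_0\mapsto\cos\theta\,e_0+\sin\theta\,e_1,\qquad
e_1\mapsto-\sin\theta\,e_0+\cos\theta\,e_1 .$$

\begin{lem}\label{rot}
For $A,A'\in\binom Dd$ and $t=\cos^2\theta$, the $(A,A')$ entry of $U_\theta$ is
$(t-1)^{|A\setminus A'|}t^{|A\cap A'|}$. If $h$ is harmonic, then $U_\theta h=h$ for
all $\theta$, and $h(D\setminus A)=(-1)^dh(A)$.
\end{lem}

\begin{proof}
With $j=|A\setminus A'|$, the entry is
$(-\sin\theta)^j(\sin\theta)^j(\cos\theta)^{2d-2j}$, as claimed. Next, let
$Lh(A)=\sum_{y\notin A}h(A\cup\{y\})$. This operator is the sum, over the factors, of
the map $e_1\mapsto e_0$, $e_0\mapsto0$. Computing factor by factor, we find that
$U_\theta=\exp(\theta(L^*-L))$ and that $LL^*-L^*L$ is multiplication by $|D|-2|A|$.
For harmonic $h$, it follows that $\|L^*h\|^2=\|Lh\|^2=0$, whence $U_\theta h=h$. The
last assertion is the case $\theta=\pi/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{local}]
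Assume \eqref{H}. This condition passes to conditionings, so it is enough to check
(a)--(c) for $\mu$. Property (a) is due to the factor $(t-1)^{|A\setminus A'|}$ in
\eqref{phi}. Let $S_I$ denote multiplication by $S(I\cup\cdot)$. By Lemma~\ref{rot},
\begin{equation}\label{pd}
\varphi(\cos^2\theta)=\sum_{I,D,s}\langle U_\theta S_Ih_s,S_Ih_s\rangle .
\end{equation}

Suppose that $S$ has degree less than $k$. Then $S_I$ extends to a linear combination
of operators on $(\bbr^2)^{\otimes D}$, each acting on at most $k-1$ factors. Hence the
entries of $U_\theta S_IU_{-\theta}$ are trigonometric polynomials of degree at most
$2(k-1)$. As $U_\theta S_Ih_s=U_\theta S_IU_{-\theta}h_s$, the same is true of
\eqref{pd}. So $\deg\varphi<k$, and (b) follows.

We turn to (c). The map $(I,D,A)\mapsto(I\cup A,\,I\cup(D\setminus A))$ is a bijection
onto the ordered pairs of $n$-element subsets. At $t=1$ only the terms with $A'=A$
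remain in \eqref{phi}, and at $t=0$ only those with $A'=D\setminus A$. By \eqref{H} and
Lemma~\ref{rot},
$$\varphi(1)=\sum_{B,B'}\mu(B)\mu(B')S(B)^2,\qquad
\varphi(0)=\sum_{B,B'}\mu(B)\mu(B')S(B)S(B').$$
Thus $\var S=\varphi(1)-\varphi(0)$. Formula \eqref{taylor} is then valid again, and
$R_{n+1}=0$ because $\deg\varphi\le n$.

Expand $\varphi(t)=\sum_m\gamma_mT_m(2t-1)$ in Chebyshev polynomials, so that
$\varphi(\cos^2\theta)=\sum_m\gamma_m\cos2m\theta$. By the spectral theorem for the
orthogonal group $(U_\theta)$, the right-hand side of \eqref{pd} is a combination of
exponentials $e^{i\omega\theta}$ with non-negative coefficients. Therefore
$\gamma_m\ge0$ for all $m$. Moreover,
$$T_m'=m\sum_{l=0}^{m-1}T_{|m-1-2l|},$$
so every derivative of $\varphi$ is again a non-negative combination of the
$T_m(2t-1)$. Since $T_m\le T_m(1)$ on $[-1,1]$, we obtain
$\varphi^{(k)}(t)\le\varphi^{(k)}(1)$ on $[0,1]$. Now \eqref{taylor} yields
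$k!\,R_k\le\cJ_k(S)$, that is, $R_{k+1}\ge0$. As $R_1=\var S\ge0$, this proves (c).

Conversely, assume that every conditioning has local jackknives, and fix $I$ and $D$.
We may suppose that $d\ge1$ and that $\{I\subset\xi\subset I\cup D\}$ has positive
probability, since \eqref{H} is otherwise trivial. Let $\nu$ be the corresponding
conditioning, which is a law on $\binom Dd$, and let $\cJ_1,\dots,\cJ_d$ be its
jackknives. By (c), the form $\cJ_d/d!=R_d$ is non-negative, so it can be written
$$\frac{\cJ_d(S)}{d!}=\sum_s\Big(\sum_Ah_s(A)S(A)\Big)^2 .$$
Property (b), applied to $S(A)=\mathbf 1_{\{F\subset A\}}$ with $|F|=d-1$, shows that
each $h_s$ is harmonic. Compare the $(A,D\setminus A)$ entries of the two sides of the
identity of quadratic forms $\var_\nu=\sum_{k\le d}(-1)^{k+1}\cJ_k/k!$. By (a), only
$k=d$ contributes, and Lemma~\ref{rot} gives
$$-\nu(A)\nu(D\setminus A)=(-1)^{d+1}\sum_sh_s(A)h_s(D\setminus A)=-\sum_sh_s(A)^2 .$$
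Up to a positive constant, this is \eqref{H}.
\end{proof}

The criterion can be decided in the following cases.

\begin{cor}\label{ex}
\begin{itemize}
\item[(i)] Condition \eqref{H} holds if $\mu(B)$ is proportional to
$|\det(v_x)_{x\in B}|^2$ for some vectors $v_x\in\mathbb C^n$. This covers all
determinantal laws with an orthogonal projection kernel, and so all weighted spanning
tree measures.
\item[(ii)] It holds if $\xi=\{X_1,\dots,X_n\}$, where the $X_i$ are independent
$\Omega$-valued variables, with arbitrary laws, conditioned to be distinct. This
covers simple, stratified and rejective sampling without replacement.
\item[(iii)] For $n=2$, it holds if and only if, for all distinct $x,y,u,v$,
$$\sqrt{\mu(xy)\mu(uv)}\le\sqrt{\mu(xu)\mu(yv)}+\sqrt{\mu(xv)\mu(yu)} .$$
\item[(iv)] For $\xi=\{(i,X_i):i\in[n]\}$, it holds if and only if
$X_1,\dots,X_n$ are independent.
\end{itemize}
\end{cor}

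\begin{proof}
(i) Let $H(z)$ be the $2n\times2n$ determinant whose columns are $\binom{v_x}0$ and
$\binom0{v_x}$ for $x\in I$, and $\binom{z_xv_x}{v_x}$ for $x\in D$. Add $c$ times the
last $n$ rows to the first $n$, and then restore the columns indexed by $I$ by column
operations. This shows that $H$ is unchanged when $c$ is added to every $z_x$. By
Laplace expansion along the first $n$ rows, $H(z)=\sum_{|A|=d}h(A)\prod_{x\in A}z_x$
with
$$h(A)=\pm\det(v_x)_{x\in I\cup A}\,\det(v_x)_{x\in I\cup(D\setminus A)} .$$
The real and imaginary parts of $h$ are harmonic and, once normalized, satisfy
\eqref{H}.

(ii) Up to a constant, the left-hand side of \eqref{H} is the sum of the weights
$\prod_i\bbp(X_i=f(i))\,\bbp(X_i=f'(i))$ over the pairs of injections
$f,f':[n]\to\Omega$ with images $I\cup A$ and $I\cup(D\setminus A)$. Superposing the
graphs of $f$ and $f'$ gives a bipartite multigraph $G$, which determines the weight.
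It has degree two on $[n]$ and on $I$, and degree one on $D$. So it consists of cycles
and of $d$ paths of even length, whose endpoints form a pairing
$\{x_1,y_1\},\dots,\{x_d,y_d\}$ of $D$.

To recover $(f,f')$ from $G$, one assigns the edges of each component alternately to
$f$ and $f'$. The contribution of $G$ is therefore a non-negative constant times the
indicator that $A$ contains exactly one point of each pair. This indicator is the
square of the harmonic function formed by the coefficients of
$\prod_l(z_{x_l}-z_{y_l})$.

(iii) Condition \eqref{H} is automatic for $d\le1$. For $D=\{x,y,u,v\}$, the harmonic
functions are those with $h(A)=h(D\setminus A)$ and $h(xy)+h(xu)+h(xv)=0$. Thus
\eqref{H} says that the three square roots are the lengths of three vectors with sum
zero, which is equivalent to the triangle inequalities.

(iv) Independence is sufficient, by (ii). Conversely, assume \eqref{H}. Take two
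configurations $x,\tilde x$, and let $I$ and $D$ be the intersection and the symmetric
difference of the associated sets. Each $h_s(A)$ vanishes unless $A$ contains exactly
one point of each pair $\{(i,x_i),(i,\tilde x_i)\}\subset D$. By harmonicity,
$h_s(A)$ merely changes sign when one such point is replaced by its partner. Hence the
law of $(X,\tilde X)$ is invariant under every $\tau_{\{i\}}$. Each $X_i$ is then
independent of the vector of the other coordinates, so the $X_i$ are independent.
\end{proof}

\begin{rmk}
(i) For independent variables, the functions found in the proof of
Corollary~\ref{ex}(ii) turn \eqref{phi} into the polynomial $\varphi$ of Section~2,
and so $\cJ_k=\bbe J_k$. By Corollary~\ref{ex}(iv), every dependent vector with
finitely many values has a conditioning without local jackknives. In this sense, the
blocks of Theorem~\ref{main} cannot be replaced by single coordinates.

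(ii) The special case of \eqref{H} in which every $h_s$ comes from a pairing is,
for sets of fixed size, McQuillan's windability \cite{McQ}, and the path switching
used in Corollary~\ref{ex}(ii) is classical. Condition \eqref{H} is strictly weaker.
Consider the uniform spanning tree of the complete graph on four vertices, with $D$
the set of all six edges. Each of the three pairs of a pairing lies in at most one of
the four triangles. Some triangle therefore contains one edge of each pair, and it has
probability zero. So no pairing can contribute, although \eqref{H} holds.

(iii) Theorem~\ref{local} extends \eqref{alt}; we do not claim the refinement
\eqref{new} for the forms $\cJ_k$. We also do not know whether \eqref{H} holds for
every strongly Rayleigh law on $\binom\Omega n$.
\end{rmk}

\end{document}
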